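# Debiased DPO with a Black-Box Trainer: Sharp Trade-offs Between Labels, Raters and Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased DPO (DeDPO) corrects a synthetic labeler with a small set of human preferences and trains once. Could another objective, or many rounds of training, make the same labels go further? We answer this for learners that reach the model class only through a trainer, which exactly minimizes any continuous objective they submit. We consider bounded logit classes with uniform entropy exponent $p>2$, a known input distribution, and a fixed labeler with known bounds on its disagreement with humans and on its systematic bias. Up to constants depending only on $p$, we determine the minimax excess DPO risk in terms of these bounds, the expected number of human labels, the number of independent raters allowed per pair, and the number of trainer calls. With one rater per pair and a target error below the labeler's bias, DeDPO is worst-case optimal until the number of calls crosses an exponential threshold. Beyond that threshold, polynomially fewer labels suffice when the bias is small relative to the disagreement. Sending disputed pairs to enough additional raters achieves the same saving with a single call.

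## 1 Introduction

Direct Preference Optimization (DPO) aligns a generative model by fitting human comparisons [2, 3]. Because comparisons are expensive, Pham et al. [1] proposed DeDPO, which trains on synthetic preferences and uses a few human labels to cancel their bias. They show that this loss is unbiased and that its minimizer converges on classes of finite VC-subgraph dimension. Their analysis leaves open how many human labels the synthetic labeler saves, and whether another method would save more.

There are two natural ways to seek a larger saving. One is to change the training: use another loss, retrain on corrected labels, or select among many runs. The other is to change how the human labels are collected. **We determine what each can achieve when the model is accessed through a black-box trainer.** We study large classes, with uniform metric entropy at most $u^{-p}$ at scale $u$ for some $p>2$. Without help from a labeler, their worst-case excess risk decays as $n^{-1/p}$.

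Two numbers describe the labeler. Its *disagreement* $\eta$ bounds the chance that a synthetic label differs from a human label. Its *systematic bias* $\kappa\le\eta$ is a Hellinger-type distance between the two label distributions. Human raters disagree with one another, so a well-calibrated labeler can have $\kappa\ll\eta$. Put $b=\sqrt{\eta\kappa}$. Training on synthetic labels alone has excess risk at most $2b$.

Our contributions are threefold.

**First**, we prove a lower bound against all learners that submit arbitrary objectives to an exact trainer. With one rater per pair, reaching excess risk $\varepsilon\le cb$ takes as many labels as DeDPO uses, up to a constant, unless the number of calls is $\exp(\Omega((b/\varepsilon)^p))$.

**Second**, we show that this threshold is sharp. With $\exp(O((b/\varepsilon)^p))$ calls, the label cost falls by a factor of order $(\eta/\kappa)^{p/2-1}$, and no method saves more.

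**Third**, we show that relabeling disputed pairs attains this optimal cost with one call. We also determine the value of every intermediate number of raters.

The table summarizes the worst-case label cost for $\varepsilon\le cb$, with $q$ calls and at most $L$ raters per pair. Each entry has matching upper and lower bounds, with no logarithmic gap.

| Setting | Expected human labels |
|---|---|
| No assumption on the labeler ($\eta=\kappa=1$) | $\varepsilon^{-p}$ |
| $L=1$ and $\log q\le c(b/\varepsilon)^p$ | $\eta^{p-1}\varepsilon^{-p}$, attained by DeDPO |
| $1/\eta\le L\le1/\kappa$ and $\log q\le c(b/\varepsilon)^p$ | $\eta^{p/2}L^{1-p/2}\varepsilon^{-p}$ |
| $L\ge1/\kappa$, or $\log q\ge C(b/\varepsilon)^p$ | $\eta^{p/2}\kappa^{p/2-1}\varepsilon^{-p}$ |

## 2 Related Work

**Debiasing synthetic labels.** DeDPO belongs to the family of doubly robust and prediction-powered losses [4, 5, 6], and its analysis uses orthogonal statistical learning [7]. Xia et al. [8] study debiased preference optimization under a bound on AI–human disagreement. Zhou [9] and Su et al. [10] obtain minimax rates for regression assisted by a black-box predictor. Structure-agnostic lower bounds [11] ask whether debiasing is optimal when the *nuisance estimate* is a black box. Here the *trainer* is also a black box, and we count calls to it.

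**Large model classes.** The slow rate $n^{-1/p}$ of empirical risk minimization for $p>2$ goes back to Birgé and Massart [12]. Rakhlin, Sridharan and Tsybakov [13] use our entropy condition and show how upper bounds improve as the approximation error shrinks. The labeler's bias plays a similar role here. Our chaining bound and our statistical lower bound use standard techniques from this literature.

**Optimization oracles.** Hazan and Koren [14] prove lower bounds for online learning with an optimization oracle. The closest results to ours are by Dughmi and Pour [15], who hide a good hypothesis from an empirical risk minimization oracle in semi-supervised learning, and by Okoroafor [16], who bounds black-box learners for multicalibration. We also hide a good hypothesis. Our coupling handles arbitrary objectives and gives a bound that is sharp in the labeler's quality and the number of raters. Our many-call algorithm adapts the idea of enumerating labelings and validating the resulting models [17], and its analysis uses rejection sampling as in [18].

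**Repeated labeling.** Sheng et al. [19] study when additional noisy labels improve training. Dorner and Hardt [20] show that one label per item is best for comparing two classifiers on a budget. In our setting, repeated labels leave the best statistical rate unchanged but remove an exponential computational cost.

## 3 Preliminaries

**DPO as classification.** An input $y$ consists of a prompt and two outputs. For diffusion models we follow [1] and include the timestep and noise in $y$. Inputs have distribution $P$ on a finite set $\mathcal Y$, whose size enters none of our bounds. A human label is $z\sim\mathrm{Bernoulli}(g^*(y))$. A model is identified with its preference logit $f(y)$. Define
$$\ell(v,z)=\log(1+e^v)-zv,\qquad R(f)=\mathbb E\,\ell(f(y),z).$$
The excess risk of $f$ over a class $\mathcal F$ is $R(f)-\min_{\mathcal F}R$.

**The labeler.** A fixed labeler $\hat g:\mathcal Y\to[0,1]$ has error $\Delta=g^*-\hat g$ and synthetic risk $\hat R(f)=\mathbb E\,\ell(f(y),\hat g(y))$. Thus
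$$R(f)=\hat R(f)-\mathbb E[\Delta f].$$
An independently sampled synthetic label $\hat z\sim\mathrm{Bernoulli}(\hat g(y))$ differs from $z$ with probability $d(y)=d_+(y)+d_-(y)$, where
$$d_+=g^*(1-\hat g),\qquad d_-=\hat g(1-g^*).$$
Note that $\Delta=d_+-d_-$, so $|\Delta|\le d$.

**Corrected losses.** Given inputs $y_1,\dots,y_m$ and corrections $W_1,\dots,W_m$, define
$$L_W(f)=\hat R(f)-\frac1m\sum_{i=1}^mW_if(y_i).\tag{1}$$
With an unlimited synthetic pool, DeDPO minimizes (1) with $W_i=z_i-\hat g(y_i)$. We call a minimizer of $\hat R$ the *synthetic-only model*.

**Notes on symbols.** Fix $p>2$. Constants $c,C>0$ depend only on $p$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. We write
$$\psi(x)=(1+x)^{-1/p},\qquad b=\sqrt{\eta\kappa},\qquad t=\sqrt{\kappa/\eta}.$$

## 4 Method

### 4.1 Problem setting

Fix $0<\kappa\le\eta\le1$. An *instance* consists of $(\mathcal Y,P,\hat g,g^*)$, a compact class $\mathcal F\subset[-1,1]^{\mathcal Y}$, and a trainer, subject to the following conditions.

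**Assumption 1 (Labeler quality).** With the convention $0/0=0$,
$$\mathbb E\,d\le\eta,\qquad \mathbb E[\Delta^2/d]\le\kappa .$$

Cauchy–Schwarz gives $\mathbb E|\Delta|\le b$. The synthetic-only model therefore has excess risk at most $2b$.

**Assumption 2 (Class size).** For every probability measure $\mu$ on $\mathcal Y$ and every $u>0$,
$$\log\mathcal N(\mathcal F,L_2(\mu),u)\le u^{-p},$$
where $\mathcal N$ is the covering number with arbitrary centers.

**The trainer.** A trainer is a rule that maps each continuous objective $\Phi:\mathbb R^{\mathcal Y}\to\mathbb R$ to an exact minimizer over $\mathcal F$. The objective need not be convex or a sum over pairs.

**The learner.** A learner knows $\mathcal Y,P,\hat g,\eta,\kappa$ and $p$. It does not know $g^*$, and it accesses $\mathcal F$ only through at most $q$ trainer calls. It draws pairs independently from $P$ and obtains between $1$ and $L$ independent human labels for each draw. On every instance it uses at most $n$ human labels in expectation. All its choices may be adaptive and randomized, and other computation is free. It must output a member of $\mathcal F$.

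For integers $n,L,q\ge1$, let $\mathcal E(n,L,q)$ be the infimum over learners of the worst-case expected excess risk. The effect of $L$ is captured by
$$r=\max\bigl\{1,\ \min\{\eta L,\ \eta/\kappa\}\bigr\}.$$

### 4.2 Two corrections

Both procedures use the signed disagreement $D=z-\hat z\in\{-1,0,1\}$. Its conditional mean is $\Delta(y)$.

**Relabel disputed pairs.** Let $m=\lfloor n/\lceil r\rceil\rfloor$. If $m=0$, return the synthetic-only model. Otherwise draw $m$ pairs and process each as follows.

1. Obtain one human label and one synthetic label. If they agree, set $W_i=0$.
2. If they disagree, obtain fresh human and synthetic labels for the same pair. Stop after $\lceil r\rceil$ disagreements in total or $L$ human labels in total. Let $W_i$ be the average of the nonzero values of $D$.

Return the trainer's minimizer of (1). Averaging reduces the part of the correction caused by rater noise and preserves its systematic part.

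**Thin and select.** This procedure uses one label per pair. Let $K=\min\{\log q,n\kappa\}$. If $K<20$, return the synthetic-only model. Otherwise proceed as follows.

1. Label $m=\lfloor K/(20b)\rfloor\le n/20$ pairs and sample their signed disagreements $D_i$.
2. Draw $\lfloor e^K\rfloor-1$ masks $B\in\{0,1\}^m$ with independent $\mathrm{Bernoulli}(t/2)$ entries. For each mask, train on (1) with $W_i=B_iD_i$.
3. Among these models and the synthetic-only model, return the one with the smallest DeDPO loss on $n-m$ fresh labeled pairs.

Each mask is a guess at which disagreements are systematic.

### 4.3 Properties

#### 4.3.1 Upper bounds

**Proposition 1 (One call).** Under Assumptions 1 and 2, DeDPO with $n$ labeled pairs has expected excess risk at most $C\eta\,\psi(n\eta)$. The relabeling procedure uses at most $n$ labels in expectation and has expected excess risk at most
$$C\eta r^{-1/2}\psi(n\eta/r).$$

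**Proposition 2 (Many calls).** Under Assumptions 1 and 2, thin and select uses at most $q$ calls and $n$ labels. Its expected excess risk is at most
$$Cb\,\psi(\min\{\log q,n\kappa\}).$$

#### 4.3.2 Lower bounds

**Proposition 3 (Black-box barrier).** Suppose $L\le1/\kappa$. On some instance, any given learner has expected excess risk at least
$$c\min\bigl\{\eta r^{-1/2}\psi(n\eta/r),\ b\,\psi(\log q)\bigr\}.$$
This remains true if the learner chooses which inputs to label, provided no input receives more than $L$ labels.

The reason is that memorization can imitate signal. The best model fits the observed labels slightly better than its competitors. Assumption 2 allows each competitor to adjust its logits by any vector of small $\ell_p$ norm. We show that such an adjustment reproduces the best model's advantage exactly in distribution, whatever objective is submitted.

Repeated labels make this imitation harder. For constant $\eta$, moving from $n$ singly labeled pairs to $n/L$ pairs with $L$ labels each multiplies the required $\ell_p$ norm by about $L^{1/2-1/p}$.

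**Proposition 4 (Statistical limit).** On some instance, any given learner has expected excess risk at least $cb\,\psi(n\kappa)$. This holds even if it knows $\mathcal F$, makes unlimited calls, and distributes its labels freely among inputs. When $\kappa=\eta$, the labeler can be taken to be $\{0,1\}$-valued.

#### 4.3.3 The minimax rate

**Theorem 1.** In the setting of Section 4.1, for all $p>2$, $0<\kappa\le\eta\le1$ and $n,L,q\ge1$,
$$\boxed{\ \mathcal E(n,L,q)\ \asymp\ \min\Bigl\{\frac{\eta}{\sqrt r}\,\psi\Bigl(\frac{n\eta}{r}\Bigr),\ \ b\,\psi\bigl(\min\{\log q,\,n\kappa\}\bigr)\Bigr\}.\ }$$

## 5 Analysis

**When DeDPO is optimal.** For $L=1$, we have $r=1$. Theorem 1 shows that DeDPO is minimax optimal up to constants whenever
$$1+\log q\le(\kappa/\eta)^{p/2}(1+n\eta).$$
For fixed $\eta$ and $\kappa$, this eventually covers every $q=e^{o(n)}$. If $\kappa=\eta$, DeDPO is optimal for all $q$ and $L$. In particular, it is optimal for hard synthetic labels when only their disagreement rate is known.

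**The value of more training runs.** As $q$ grows, the order of the label cost stays constant until a threshold and then drops.

**Corollary 1 (Label complexity).** There are $c,C$ such that, for $\varepsilon\le cb$, the least $n$ with $\mathcal E(n,L,q)\le\varepsilon$ satisfies
$$
n\asymp
\begin{cases}
\eta^{p-1}r^{1-p/2}\varepsilon^{-p},&\log q\le c(b/\varepsilon)^p,\\[2pt]
\eta^{p/2}\kappa^{p/2-1}\varepsilon^{-p},&\log q\ge C(b/\varepsilon)^p.
\end{cases}
$$
The two expressions agree when $L\ge1/\kappa$.

For example, take $p=4$, $\eta=1$ and $\kappa=n^{-1/4}$. With one rater per pair and at most $e^{\sqrt n}$ calls, the minimax rate is $n^{-1/4}$. With up to $\lceil n^{1/4}\rceil$ raters per pair and the same expected label budget, one call attains $n^{-5/16}$.

**Convex classes.** The theorem in [1] assumes a first-order optimality condition, which holds for convex classes. The barrier persists for such classes, even when the output may lie outside the class.

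**Theorem 2.** Let $\eta=1$. Consider any learner that receives $n$ independent labeled pairs, makes at most $q$ calls with convex differentiable objectives, and outputs any function in $[-1,1]^{\mathcal Y}$. There is an instance with convex $\mathcal F$ on which, with probability at least $1/2$, its excess risk is at least
$$c\min\{\kappa,\ \psi(n),\ \sqrt\kappa\,\psi(\log q)\}.$$

The new term $\kappa$ is needed because the synthetic-only model has excess risk $O(\kappa)$ on convex classes. The gap between $n^{-1/4}$ and $n^{-5/16}$ in the example above is unaffected.

## 6 Conclusion

For classes with entropy exponent $p>2$, we have determined the worst-case value of a synthetic labeler to a black-box learner. With one rater per pair, changing the objective or retraining subexponentially often improves on DeDPO by at most a constant, once the target error is below the labeler's bias. A labeler with little systematic bias nevertheless permits a larger saving. That saving can be obtained either from exponentially many training runs or from additional raters on disputed pairs.

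---

# Supplementary Material

## A Theoretical Proofs

### A.1 Two lemmas

Write $\mathbb E_m$ for an average over $m$ observations.

**Lemma 1.** Let $(y_i,W_i)_{i\le m}$ be i.i.d., with $y_i\sim P$ and
$$\mathbb E[W\mid y]=\Delta(y),\qquad \mathbb E|W|\le\beta,\qquad \mathbb EW^2\le v.$$
For a fixed $T\subset\mathcal F$, put
$$U(T)=\sup_{f,f'\in T}(\mathbb E_m-\mathbb E)[W(f-f')].$$
Every minimizer $\hat f$ of $L_W$ over $T$ satisfies $R(\hat f)-\min_TR\le U(T)$. Moreover:

(a) $\mathbb EU(\mathcal F)\le C\beta\,\psi(m\beta^2/v)$.

(b) If $|T|\le e^K$ and $K\ge1$, then $\mathbb EU(T)\le C\sqrt{v/m}\,K^{1/2-1/p}$.

*Proof.* The first claim follows from $L_W(f)-R(f)=-(\mathbb E_m-\mathbb E)[Wf]$.

For the bounds, symmetrize and condition on the observations. We may assume some $W_i\ne0$. Let $\mu$ be the average of the two probability measures proportional to $\sum_i|W_i|\delta_{y_i}$ and $\sum_iW_i^2\delta_{y_i}$. For every function $h$,
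$$\mathbb E_m|Wh|\le\sqrt2\,\mathbb E_m|W|\,\|h\|_{L_2(\mu)},\qquad
\mathbb E_m[W^2h^2]\le2\,\mathbb E_m[W^2]\,\|h\|_{L_2(\mu)}^2.$$
The first inequality bounds the Rademacher process between nearby functions. The second bounds its sub-Gaussian increments. Dudley's truncated entropy bound [21, Theorem 5.22], followed by Jensen's inequality, gives for every $\alpha\in(0,1]$
$$\mathbb EU(T)\le C\alpha\beta+C\sqrt{\frac vm}\int_{\alpha}^1\sqrt{\min\{\log|T|,u^{-p}\}}\,du .$$

For (a), the integral is at most $C\alpha^{1-p/2}$. If $m\beta^2/v\ge1$, choose $\alpha=(m\beta^2/v)^{-1/p}$. Otherwise use the trivial bound $\mathbb EU(\mathcal F)\le4\beta$.

For (b), let $\alpha\to0$ and split the integral at $u=K^{-1/p}$. ∎

**Lemma 2.** Let $B_p$ be the unit ball of $\ell_p^N$. There is $c_0=c_0(p)\in(0,1/2]$ such that, for all $N$, all probability measures $\mu$ on $[N]$, and all $u>0$,
$$\log\mathcal N(c_0B_p,L_2(\mu),u/2)\le\tfrac12u^{-p}.$$

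*Proof.* Order the coordinates so that $\mu_1\ge\mu_2\ge\cdots$. For $s\in B_p$, Hölder's inequality gives
$$\sum_{y\ge k}\mu_ys_y^2\le\Bigl(\sum_{y\ge k}\mu_y^{p/(p-2)}\Bigr)^{(p-2)/p}\le\mu_k^{2/p}\le k^{-2/p}.$$
Thus the identity map $\ell_p^N\to L_2(\mu)$ lies within operator distance $k^{-1/p}$ of a map of rank less than $k$.

Carl's inequality [22] states that, for every operator between Banach spaces,
$$\sup_k k^{1/p}e_k\le C\sup_k k^{1/p}a_k.$$
Here $a_k$ is its distance to operators of rank less than $k$, and $e_k$ is the infimum of radii for which $2^{k-1}$ balls cover the image of the unit ball. Hence $\log\mathcal N(B_p,L_2(\mu),u)\le Cu^{-p}$. Rescaling proves the lemma. ∎

### A.2 Upper bounds

**Proof of Proposition 1.** For DeDPO, $\mathbb EW^2\le\mathbb E|W|=\mathbb Ed\le\eta$. Apply Lemma 1(a) with $\beta=v=\eta$.

Now consider relabeling. If $m=0$, then $n\eta/r\le2$ and $b\le\eta r^{-1/2}$, so the synthetic-only bound suffices. Otherwise $m\ge n/(4r)$.

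Fix an input with $d>0$. Its expected number of human labels is at most
$$1+d\cdot\frac{\lceil r\rceil-1}{d}=\lceil r\rceil .$$
An input with $d=0$ uses one label. The expected total is therefore at most $n$.

Given $y$, the signs of the disagreements are i.i.d. with mean $\Delta/d$ and are independent of the times at which they occur. Conditional on an initial disagreement, the number $\nu$ of signs averaged has the law of
$$\min\{\lceil r\rceil,\ 1+\mathrm{Binomial}(L-1,d)\}.$$
Since $\mathbb E[(1+\mathrm{Binomial}(L-1,d))^{-1}]\le1/(Ld)$, we have $\mathbb E[1/\nu]\le1/r+1/(Ld)$. Consequently,
$$\mathbb E[W\mid y]=\Delta,\qquad
\mathbb E[W^2\mid y]\le\frac{\Delta^2}{d}+\frac dr+\frac1L .$$

If $r>1$, both $\kappa$ and $1/L$ are at most $\eta/r$, so $\mathbb EW^2\le3\eta/r$. If $r=1$, this bound follows directly from $\mathbb EW^2=\mathbb Ed$. Since $\Pr(W\ne0)\le\eta$, Cauchy–Schwarz gives $\mathbb E|W|\le\eta\sqrt{3/r}$.

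Apply Lemma 1(a) with $v=3\eta/r$ and $\beta=\eta\sqrt{3/r}$, for which $\beta^2/v=\eta$. The resulting bound is $C\eta r^{-1/2}\psi(m\eta)\le C\eta r^{-1/2}\psi(n\eta/r)$. ∎

**Proof of Proposition 2.** If $K<20$, the bound $2b$ suffices. Assume $K\ge20$, so that $K/40\le mb\le K/20$. Put $\tau=t/2$.

*An ideal mask.* For the analysis, define a mask whose entries are conditionally independent given the data, with
$$
\Pr(B_i=1\mid\text{data})=\pi_i=
\begin{cases}
\tau,&D_i=0,\\
|\Delta(y_i)|/\max\{d_+(y_i),d_-(y_i)\},&D_i\Delta(y_i)>0,\\
0,&\text{otherwise}.
\end{cases}
$$
Then $W_i=B_iD_i$ satisfies
$$\mathbb E[W\mid y]=\Delta,\qquad \mathbb E|W|=\mathbb EW^2=\mathbb E|\Delta|\le b.$$
Lemma 1(a) gives
$$\mathbb E_{\rm ideal}\,U(\mathcal F)\le Cb\,\psi(mb)\le Cb\,\psi(K).\tag{2}$$

*Comparing the mask distributions.* Let $\Lambda$ be the likelihood ratio of the ideal mask to the algorithm's mask, given the data. Because $\max\{d_+,d_-\}\ge d/2$,
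$$\mathbb E[\mathbf 1\{D_i\ne0\}\pi_i^2]\le2\kappa.$$
Using $\tau\le1/2$, we obtain
$$\mathbb E\frac{(\pi_i-\tau)^2}{\tau(1-\tau)}\le\frac2\tau(2\kappa+\tau^2\eta)=9b.$$
Independence across pairs now gives $\mathbb E_{\rm ideal}\Lambda\le(1+9b)^m\le e^{0.45K}$.

Set $H=e^{0.7K}$ and $\alpha=\Pr_{\rm ideal}(\Lambda\le H\mid\text{data})$. Markov's inequality gives $\Pr(\alpha<1/2)\le2e^{-K/4}$.

*Some candidate is good.* For the analysis only, accept each mask drawn by the algorithm with probability $\Lambda\mathbf 1\{\Lambda\le H\}/H$. Given the data, each mask is accepted with probability $\alpha/H$. The first accepted mask has the ideal law conditioned on $\Lambda\le H$.

When $\alpha\ge1/2$, the conditional expectation of $U(\mathcal F)$ for that mask is at most twice its ideal conditional expectation. There are at least $e^K/2$ masks, so none is accepted with probability at most $\exp(-e^{0.3K}/4)$.

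On the exceptional events, the synthetic-only candidate still has excess risk at most $2b$. By (2), the best candidate has expected excess risk at most
$$Cb\,\psi(K)+2b\bigl(2e^{-K/4}+\exp(-e^{0.3K}/4)\bigr)\le Cb\,\psi(K).$$

*Selection.* There are at most $e^K\le q$ candidates, and they are independent of the remaining $n-m\ge n/2$ labeled pairs. By Lemma 1(b), selection adds at most
$$C\sqrt{\eta/n}\,K^{1/2-1/p}\le CbK^{-1/p}\le Cb\,\psi(K),$$
where we used $K\le n\kappa$. ∎

### A.3 Lower bounds

In the next two proofs, put $\gamma=\eta/3$ and $\tau=t/2$. We use label distributions of the form
$$\hat g\equiv\gamma,\qquad g^*(y)=\gamma(1+\tau\xi(y)),\qquad \xi(y)\in[-1,1].\tag{3}$$
They satisfy $\gamma/2\le g^*\le3\gamma/2\le1/2$ and $\gamma\le d\le\eta$. Also $\Delta^2/d\le\gamma\tau^2\le\kappa$. Thus Assumption 1 holds.

**Proof of Proposition 3.** We first treat learners that choose inputs freely and place at most $L$ labels on each. Since $L\le1/\kappa$, we have $r=\max\{1,\eta L\}$.

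Append one final call with objective $\|f-\hat f\|_2$, where $\hat f$ is the intended output. This call returns $\hat f$ whenever $\hat f\in\mathcal F$. We may therefore assume that the output is the answer to the last of at most $q+1$ calls.

*The instance.* Let $P$ be uniform on $[N]$, with $N$ sufficiently large in terms of the other parameters. For a small constant $c_1=c_1(p)$, set
$$M=8(q+1),\qquad a=c_1\min\Bigl\{\psi(\log q),\ \frac{\psi(n\eta/r)}{t\sqrt r}\Bigr\}.$$
Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[-1,1]^N$. Independently, draw $J$ uniformly from $[M]$. Generate human labels by (3) with $\xi=\xi_J$. The class is the union of the pieces
$$\mathcal F_J=\{a\xi_J\},\qquad \mathcal F_j=a\xi_j+c_0B_p\quad(j\ne J).$$

A piece *wins* a call if it has the smallest index among the pieces attaining the minimum. The trainer returns the lexicographically first minimizer in the winning piece.

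For small $c_1$, all logits lie in $[-1,1]$. To check Assumption 2, first take $u\ge2a$. Every $a\xi_j$ is then within $u/2$ of zero, so Lemma 2 gives entropy at most $u^{-p}/2$. For $u<2a$, cover the pieces separately. This adds $\log M\le\frac12(2a)^{-p}\le\frac12u^{-p}$.

*The other pieces are suboptimal.* The loss is $1$-Lipschitz in the logit. A perturbation in $c_0B_p$ therefore changes $R$ by at most $c_0N^{-1/p}$. For each $j\ne J$, the law of large numbers gives, as $N\to\infty$,
$$R(a\xi_j)-R(a\xi_J)=\hat R(a\xi_j)-\hat R(a\xi_J)+\frac{\gamma\tau a}{N}\sum_y\xi_J(y)\bigl(\xi_J(y)-\xi_j(y)\bigr)\longrightarrow\frac{\gamma\tau a}{3}$$
in probability. For large $N$, with probability at least $7/8$, every member of every piece $j\ne J$ has excess risk at least
$$\gamma\tau a/4=ab/24.\tag{4}$$
It remains to show that piece $J$ is unlikely to win any call.

*The reduced run.* Draw in advance a table of $L$ human labels for each input. Run the learner with this table and the same random coins, but delete piece $J$ from the class. Call this the *reduced run*. It is a run on a valid instance, so it uses at most $n$ labels in expectation.

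Let $\mathcal H$ consist of $J$, the vectors $(\xi_j)_{j\ne J}$, the learner's coins, and the reduced transcript. Let $N_y\le L$ be the number of labels requested at $y$, and let $A_y$ be the number equal to one.

The reduced run depends on $\xi_J$ only through its observed labels. Given $\mathcal H$, the coordinates of $\xi_J$ are therefore independent, with densities on $[-1,1]$ proportional to
$$g_x^{A_y}(1-g_x)^{N_y-A_y},\qquad g_x=\gamma(1+\tau x).\tag{5}$$
Let $G_y$ be the corresponding distribution function and define
$$\xi'(y)=2G_y(\xi_J(y))-1 .$$
Then $\xi'$ is uniform on $[-1,1]^N$ and independent of $\mathcal H$.

*The vector $\xi'$ is close to $\xi_J$.* Put $S_y=A_y-N_yg^*(y)$. The derivative in $x$ of the logarithm of (5) satisfies
$$\left|\frac{\gamma\tau(A_y-N_yg_x)}{g_x(1-g_x)}\right|\le4\tau\bigl(|S_y|+2\gamma\tau N_y\bigr).$$
A density whose logarithm has oscillation $\delta$ is within total variation distance $\delta$ of uniform. Hence
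$$|\xi'(y)-\xi_J(y)|\le16\tau\bigl(|S_y|+2\gamma\tau N_y\bigr).\tag{6}$$

We use the Burkholder–Rosenthal inequality [23]. For a martingale with increments $X_i$ and $p\ge2$, it states that
$$\mathbb E\Bigl|\sum_iX_i\Bigr|^p\le C\,\mathbb E\Bigl(\sum_i\mathbb E_{i-1}X_i^2\Bigr)^{p/2}+C\sum_i\mathbb E|X_i|^p .$$
Conditional on the instance, $S_y$ is a martingale sum. Each label requested at $y$ contributes an increment of absolute value at most one and conditional variance at most $3\gamma/2$. Since $N_y\le L$,
$$\mathbb E|S_y|^p\le C\,\mathbb E(\gamma N_y)^{p/2}+C\gamma\,\mathbb EN_y\le C\gamma r^{p/2-1}\mathbb EN_y .$$
The assumption $L\le1/\kappa$ gives $\gamma L\tau^2\le1$, so also
$$(\gamma\tau N_y)^p\le\gamma N_y(\gamma L)^{p/2-1}(\gamma L\tau^2)^{p/2}\le\gamma N_yr^{p/2-1}.$$
Sum the $p$-th power of (6) over $y$ and use $\sum_y\mathbb EN_y\le n$. This yields
$$a^p\,\mathbb E\|\xi'-\xi_J\|_p^p\le Ca^pt^pn\eta r^{p/2-1}\le Cc_1^p.$$
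For small $c_1$, Markov's inequality shows that, with probability at least $7/8$,
$$a\xi_J\in a\xi'+c_0B_p.\tag{7}$$

*The enlarged piece rarely wins.* Let $E$ be the event that $a\xi'+c_0B_p$, if inserted with index $J$, would win some call made in the reduced run. This event is determined by $(\mathcal H,\xi')$.

To bound its probability, consider an auxiliary experiment. Draw $\xi_0,\xi_1,\dots,\xi_M$ and $J$ independently. Generate the labels from $\xi_0$, and form all $M$ pieces $a\xi_j+c_0B_p$, $1\le j\le M$. The reduced run again omits piece $J$. In this experiment, $(\mathcal H,\xi_J)$ has exactly the law that $(\mathcal H,\xi')$ has in the original experiment.

Within the auxiliary experiment, also run the learner with all $M$ pieces present, using the same coins and label table. This full run is independent of $J$ and has at most $q+1$ winners. It agrees with the reduced run until piece $J$ first wins. Therefore
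$$\Pr(E)\le\frac{q+1}{M}=\frac18.$$

*Conclusion.* Suppose (7) holds and $E$ fails. The singleton $\{a\xi_J\}$ is contained in a piece that would win no call of the reduced run, so it cannot win such a call either. By induction on the steps, the actual and reduced runs coincide. The output then lies in a piece $j\ne J$. Together with (4), this shows that the excess risk is at least $ab/24$ with probability at least $5/8$.

Finally, consider a learner that samples its inputs from $P$. It draws more than $16n$ pairs with probability at most $1/16$. Its first $16n$ draws contain a repeated input with probability at most $(16n)^2/N\le1/16$. Stop it before it labels a repeated draw, and use $\hat f=0$ in the final call. The stopped learner obeys the cap of $L$ labels per input, and it agrees with the original learner with probability at least $7/8$.

In either sampling model, the expected excess risk, averaged over instances, is at least $ab/48$. Since $b/t=\eta$, this is the claimed bound. ∎

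**Proof of Proposition 4.** Let $k=1+\lfloor3n\kappa\rfloor$ and $a=k^{-1/p}$. Let $P$ be uniform on $[k]\times\{-1,1\}$. For $\omega\in\{-1,1\}^k$, define
$$f_\omega(j,s)=as\omega_j,\qquad \mathcal F=\{f_\omega:\omega\in\{-1,1\}^k\}.$$
The entropy is zero for $u\ge a$ and at most $k\log2\le u^{-p}$ otherwise. Thus Assumption 2 holds.

Draw $\omega$ uniformly and use (3) with $\xi(j,s)=s\omega_j$. The class and a fixed trainer carry no information about $\omega$. All members of $\mathcal F$ have the same synthetic risk, so
$$R(f_{\hat\omega})-R(f_\omega)=\gamma ta\cdot\frac{\#\{j:\hat\omega_j\ne\omega_j\}}{k}.$$

Flipping $\omega_j$ changes only the labels in block $j$. The KL divergence for one such label is at most
$$\frac{(2\gamma\tau)^2}{\gamma/4}=\frac{4\kappa}{3}.$$
By the chain rule, the divergence between the two transcript laws is at most $4\kappa/3$ times the expected number of labels requested in that block.

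Average over $j$ and $\omega$, and apply Pinsker's and Jensen's inequalities. The average total variation distance between neighboring transcript laws is at most $\sqrt{2n\kappa/(3k)}\le1/2$. Hence at least a quarter of the coordinates are wrong in expectation. The expected excess risk is at least
$$\gamma ta/4=ba/12\ge cb\,\psi(n\kappa).$$

If $\kappa=\eta$, replace $\hat g$ by zero. Then $d=\Delta^2/d=g^*\le\eta$, while the human risk and the label distributions are unchanged. ∎

### A.4 The main results

**Proof of Theorem 1.** Write
$$A=\eta r^{-1/2}\psi(n\eta/r),\qquad S=b\,\psi(n\kappa),\qquad Q=b\,\psi(\log q).$$
The asserted rate is $\min\{A,\max\{S,Q\}\}$. Propositions 1 and 2 give the upper bound: use whichever procedure has the smaller guarantee.

If $L\le1/\kappa$, Propositions 3 and 4 give
$$\mathcal E\ge c\max\{\min\{A,Q\},S\}\ge c\min\{A,\max\{S,Q\}\}.$$
If $L>1/\kappa$, then $r=\eta/\kappa$ and $A=S$, so Proposition 4 suffices. ∎

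**Proof of Corollary 1.** The quantity $A$ decreases in $r$ and equals $S$ at $r=\eta/\kappa$. Hence $S\le A$.

In the first case, choosing $c$ small makes $Q$ a sufficiently large multiple of $\varepsilon$. Then $A=O(\varepsilon)$ is necessary, and $A\le c'\varepsilon$ is sufficient for a small constant $c'$. In the second case, choosing $C$ large makes $Q$ a sufficiently small multiple of $\varepsilon$, and the same statements hold with $S$ in place of $A$.

Solve for $n$ in each case. The additive $1$ in $\psi$ affects only constants, because $\varepsilon\le cb\le c\eta r^{-1/2}$. ∎

**Proof of Theorem 2.** Here $t=\sqrt\kappa$. Let $P$ be uniform on $[N]$, and draw $\xi$ uniformly from $\{-1,1\}^N$. For small $c_1=c_1(p)$, set
$$\hat g\equiv\tfrac12,\qquad g^*=\tfrac12(1+t\xi),\qquad a=c_1\min\{t,\ \psi(\log q),\ \psi(n)/t\},$$
and let $\mathcal F=\operatorname{conv}(c_0B_p\cup\{a\xi\})$.

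Assumption 1 holds because $d=1/2$ and $\Delta^2/d=\kappa/2$. The class lies in the sum of $c_0B_p$ and the segment from $0$ to $a\xi$. Covering the segment at radius $u/2$ costs no entropy if $u\ge2a$. Otherwise it costs at most $\log(3a/u)\le u^{-p}/2$. Lemma 2 therefore gives Assumption 2.

The trainer returns the lexicographically first minimizer over $c_0B_p$ whenever that point also minimizes over $\mathcal F$. Otherwise it returns the lexicographically first minimizer over $\mathcal F$. Define the reduced run by always training over $c_0B_p$.

For large $N$, the labeled inputs are distinct with probability at least $7/8$. Condition on distinct inputs, their labels, and the learner's coins. The reduced run is now fixed. The coordinates of $\xi$ are independent, with means $\mu_y=\pm t$ at labeled inputs and $\mu_y=0$ elsewhere.

Consider a reduced call with objective $\Phi$ and answer $f_0$. Put $w=-\nabla\Phi(f_0)$ and $p'=p/(p-1)$. First-order optimality gives $\langle w,f_0\rangle=c_0\|w\|_{p'}$. By convexity, $f_0$ also minimizes over $\mathcal F$ if
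$$a\langle w,\xi\rangle\le c_0\|w\|_{p'}.\tag{8}$$

Let $k=\lceil\log(8q)\rceil$. We bound $\langle w,\xi\rangle$ in three parts.

- Hölder's inequality gives $\langle w,\mu\rangle\le tn^{1/p}\|w\|_{p'}$.
- The $k$ coordinates largest in $|w_y|$ contribute at most $2k^{1/p}\|w\|_{p'}$ to $\langle w,\xi-\mu\rangle$.
- The remaining coordinates of $w$ have squared Euclidean norm at most $k^{2/p-1}\|w\|_{p'}^2$. By Hoeffding's inequality, they contribute at most $\sqrt2\,k^{1/p}\|w\|_{p'}$ to $\langle w,\xi-\mu\rangle$, except with probability $e^{-k}$.

For small $c_1$, (8) thus holds for every call with probability at least $7/8$. On this event, the actual and reduced runs coincide.

For every $f$,
$$R(f)=\log2+\frac1N\sum_y\log\cosh\frac{f(y)}2-\frac t{2N}\langle\xi,f\rangle .$$
The reduced output $\hat f$ is bounded by one and is independent of $\xi$ at unlabeled inputs. Hence $\langle\xi,\hat f\rangle/N\to0$ in probability as $N\to\infty$, uniformly over learners. For large $N$, we have $R(\hat f)\ge\log2-ta/8$ with probability at least $7/8$. On the other hand,
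$$R(a\xi)\le\log2+a^2/8-ta/2\le\log2-3ta/8 .$$
The excess risk is therefore at least $ta/4$ with probability at least $5/8$. Averaging over $\xi$ gives the required instance. ∎

**The synthetic-only bound on convex classes.** Let $\hat f$ minimize $\hat R$ over a convex class, and let $\lambda>0$ be the minimum of $\partial_v^2\ell(v,z)$ on $[-1,1]$. For every $f\in\mathcal F$, strong convexity gives
$$R(\hat f)-R(f)\le\mathbb E[\Delta(f-\hat f)]-\frac\lambda2\,\mathbb E(f-\hat f)^2\le\frac{\mathbb E\Delta^2}{2\lambda}\le\frac\kappa{2\lambda}.$$

## B Limitations

The lower bounds are worst-case statements over model classes. They do not show that a particular diffusion architecture is hard, and they do not rule out methods that exploit its internal structure. The results concern excess DPO risk for $p>2$ and make no direct claim about generated-image quality. We report no experiments.

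The upper bounds assume an exact trainer and access to the population synthetic risk. If optimization and estimation of that risk each incur uniform error at most $\delta$, the same proofs add $O(\delta)$. The two new procedures use known bounds $\eta$ and $\kappa$, whereas DeDPO needs neither. Relabeling also requires conditionally independent raters drawn from the target population, and its label budget holds in expectation.
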